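# ONE-SHOT SUPPORT EXPANSION MATCHES SEQUENTIAL EXPERIMENTATION UNDER ONE-WAY RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When guardrails give some exposures zero probability, a network experiment confines a policy contrast to an interval that repetition cannot shorten. Suppose the guardrails can be lifted for $k$ exposure cells. Should these cells be fixed in advance, or chosen one at a time as their means are learned? Under centrally symmetric restrictions, sequencing is known to be useless in the worst case. Under one-way restrictions it can shorten the interval by a factor of order $k$. We prove that a constant multiple of the budget removes this advantage. For every directed transformation graph, every contrast, and every $\delta\in(0,1]$, some fixed set of $O(k/\delta^5)$ cells has worst-case identification diameter at most $1+\delta$ times that of an oracle that chooses $k$ cells knowing all the means. The implied constant is absolute. For targets with nonnegative weights, $O(k/\delta^4)$ cells suffice and can be found in polynomial time. Linearly many extra cells are necessary, and a single benchmark moment can invalidate the oracle comparison. The proof turns the oracle into a random network flow and selects cells by spectral sparsification. It also bounds the power of adaptive quadrature for monotone functions, with constants free of the dimension.

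**Keywords:** partial identification; structural positivity; sequential design; difference constraints; network flows; spectral sparsification.

## 1 INTRODUCTION

An exposure that the design never generates can be studied only through assumptions linking it to other exposures. Anonymous (2027) expresses these links by a directed transformation graph and shows that the resulting completion polytope gives the sharp identified interval. With the restrictions held fixed, only new support reduces its diameter. That paper illustrates the value of revealing one cell on a star-shaped example. It does not consider how a budget of several cells should be spent.

Timing is the first decision. A sequential campaign lifts one guardrail, estimates the new mean, and uses it to choose the next cell. A one-shot campaign needs only one round of approval and data collection. We ask how much identification the one-shot campaign gives up.

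The classical answer relies on symmetry. If the feasible means are symmetric about a center, that center is least favorable for every choice of cells, so early observations offer no worst-case benefit. Completion polytopes generally have no such center. A one-way restriction makes an observed cell an upper bound for some means and a lower bound for others. The gap between these bounds depends on the values observed, and a sequential rule can concentrate on the large gaps.

We show that this ability is worth only a constant factor in the number of cells, for any fixed tolerance in diameter. The factor does not depend on the graph, its costs, the number of exposures, or the contrast. In particular, the guarantee remains multiplicative when large positive and negative target weights nearly cancel.

## 2 RELATED WORK

**Partial identification and design.** Khan et al. (2024) derive sharp Lipschitz bounds without overlap. Anonymous (2027) supplies our model, including one-way restrictions and projection inference. Maringgele & Etesami (2026) select sets of experiments by the worst-case width of the resulting causal bounds. We use the same criterion and compare fixed with sequential selection.

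**The power of adaption.** Adaptive observations do not help to recover a linear functional on a convex symmetric class (Bakhvalov, 1971). On nonsymmetric convex classes, adaption can be much better (Novak, 1995; 1996). Results excluding a gain concern particular classes. For integration of monotone functions, there is no gain on an interval (Kiefer, 1957), and none in the convergence rate on a cube of fixed dimension (Papageorgiou, 1993). Krieg et al. (2024; 2026) bound the gain on general convex classes with arbitrary linear measurements, under which a scalar target could be measured directly. Our theorem uses coordinate observations and covers every finite partial order, asymmetric distance, and signed weighting at once. The scalar target matters: adaption improves the rate for uniform recovery of monotone Hölder functions (Korneichuk, 1994).

**Relaxation and rounding.** Our oracle is a certificate benchmark of the kind used for Lipschitz integration by Baran et al. (2008). Our linear program adds a transport term to the $k$-median relaxation, for which Lin & Vitter (1992) trade extra facilities for accuracy. We round it using the stable-rank form (Cohen et al., 2016) of the sparsification theorem of Batson et al. (2012). Anari & Oveis Gharan (2015) use spectral methods to control cuts in a different asymmetric routing problem.

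## 3 FRAMEWORK AND SUPPORT EXPANSION

We first define the diameters attainable by fixed, sequential, and oracle selection. We then compare them (Theorems 3.1 and 3.2) and show why the budget increase and a structural hypothesis are needed (Proposition 3.1).

**Model.** Let $\mathcal E$ be a finite set of exposure cells with mean vector $\mu_0$, and let $\ell^\top\mu_0$ be the target. The completion polytope $\mathcal C\subset\mathbb R^{\mathcal E}$ contains the vectors compatible with the restrictions and the currently supported means, which we treat as known. Call $\mathcal C$ *graphical* if it is nonempty and bounded, and each defining row either bounds one coordinate or has the form $\nu_j-\nu_i\le d$. This includes outcome bounds, supported means, two-way distances, one-way restrictions, and monotonicity. It excludes general benchmark moments.

**Opening cells.** An arbitrary subset of cells is *eligible* for new support. To *open* a set $S$ of eligible cells is to identify their means. If the true vector is $\nu$, the identified interval becomes

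$$\Theta(S;\nu)=\{\ell^\top u:u\in\mathcal C,\ u_S=\nu_S\},\qquad \omega(S;\nu)=\operatorname{diam}\Theta(S;\nu).$$

With $S$ ranging over eligible sets, define

$$\omega_k^{\rm fix}=\min_{|S|\le k}\max_{\nu\in\mathcal C}\omega(S;\nu),\qquad \omega_k^{\rm or}=\max_{\nu\in\mathcal C}\min_{|S|\le k}\omega(S;\nu).$$

Let $\omega_k^{\rm seq}$ be the least worst-case diameter of a deterministic rule that opens at most $k$ cells, seeing each mean before its next choice. Then $\omega_k^{\rm or}\le\omega_k^{\rm seq}\le\omega_k^{\rm fix}$. The oracle value is also a lower bound for randomized rules. Throughout, $k\ge1$, $\delta\in(0,1]$, and $C$ denotes an absolute constant.

**Theorem 3.1** (One-shot expansion)**.** *For every graphical polytope, eligible set, and contrast, there is an eligible set $T$ with $|T|\le Ck/\delta^5$ and*

$$\max_{\nu\in\mathcal C}\omega(T;\nu)\le(1+\delta)\,\omega_k^{\rm or}\le(1+\delta)\,\omega_k^{\rm seq}.$$

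**Theorem 3.2** (Nonnegative targets)**.** *If $\ell\ge0$, one can take $|T|\le Ck/\delta^4$. Such a set can be computed deterministically in time polynomial in the input size and $1/\delta$.*

**Corollary 3.1** (Sum restrictions)**.** *Theorem 3.1 also holds when rows $\pm(\nu_i+\nu_j)\le d$ are allowed.*

**Proposition 3.1** (Limits of the comparison)**.** *Let $n\ge2$.*

*(i) There is a graphical instance with $\omega^{\rm fix}_{2n-2}\ge1$ and $\omega^{\rm seq}_{2n-1-j}\le j/n$ for all $1\le j\le n$.*

*(ii) There is an instance that is graphical apart from one benchmark moment, with $\omega_2^{\rm or}\le1/n$ and $\omega_n^{\rm fix}=1$.*

Taking $j=1$ in (i) gives a ratio of order $k$ at equal budgets. Taking $j$ proportional to $n$ shows that any fixed ratio requires $\Omega(k)$ extra cells. The dependence on $k$ in Theorem 3.1 therefore has the right order.

## 4 FLOW CERTIFICATES AND ROUNDING

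The construction has three steps. Duality replaces the oracle by a random set of cells (Proposition 4.1). The associated flows are then rearranged so that rarely opened cells carry little load (Proposition 4.2). Finally, sparsification selects one set that works for all means (Proposition 4.3).

**Flows.** Translate $\mathcal C$ to contain zero, which changes no diameter. Add an anchor $0$ with $\nu_0=\ell_0=0$, and write $V=\mathcal E\cup\{0\}$ and $S^0=S\cup\{0\}$. Define costs and slacks by

$$c_{ij}=\max_{\nu\in\mathcal C}(\nu_j-\nu_i),\qquad \sigma_\nu(i,j)=c_{ij}+\nu_i-\nu_j\quad(\nu\in\mathcal C).$$

Both are nonnegative and satisfy the triangle inequality. Moreover, $\mathcal C=\{\nu:\nu_0=0,\ \nu_j-\nu_i\le c_{ij}\}$, so $\mathcal C$ is closed under coordinatewise maxima $\vee$ and minima $\wedge$.

A *flow* is a nonnegative array $f$ on $V\times V$. Its net inflow is $(\partial f)_j=\sum_i(f_{ij}-f_{ji})$, and

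$$\langle f,\sigma_\nu\rangle=\langle f,c\rangle-(\partial f)^\top\nu.\tag{1}$$

A *circulation* has $\partial f=0$. Its total slack equals its cost at every $\nu$.

**Proposition 4.1** (A lottery attains the oracle value)**.** *There are a random eligible set $S$ with $|S|\le k$, flows $f_S^\pm$ with $\partial f_S^\pm=\pm\ell$ outside $S^0$, and a circulation $\Phi\ge\mathbb E(f_S^++f_S^-)$ with $\langle\Phi,c\rangle\le\omega_k^{\rm or}$. For every $\nu\in\mathcal C$, $\mathbb E\,\omega(S;\nu)\le\omega_k^{\rm or}$.*

**Why the lottery is not enough.** Each draw can have its own unfavorable mean vector. The flows balance only on average, so (1) gives no uniform bound for a single draw. The next definition records the structure that permits rounding.

**Definition 4.1** (Leg system)**.** *A leg system of size $K\ge1$ and cost $\epsilon$ consists of flows $G^\pm,a^\pm,b^\pm,\tau$ and vectors $y,\lambda\in\mathbb R_+^V$. Put $a=a^++a^-$, $b=b^++b^-$, and*

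$$a_s=\sum_xa_{xs},\qquad b_t=\sum_zb_{tz},\qquad m_x=\sum_s(a_{xs}+b_{sx}).$$

*The requirements are:*

- *(L1) $\pm\ell_x=(\partial G^\pm)_x+\sum_s(b^\pm_{sx}-a^\pm_{xs})$ for all $x$;*
- *(L2) $\sum_t\tau_{st}=a_s$ and $\sum_s\tau_{st}=b_t$;*
- *(L3) $\langle G^++G^-+a+\tau+b,\,c\rangle\le\epsilon$;*
- *(L4) $a_{xs},b_{sx}\le\lambda_xy_s$, where $y$ is supported on the eligible cells and the anchor, and $\sum_sy_s\le K$;*
- *(L5) $\lambda^\top h\le m^\top h+\epsilon$ whenever $h=u-v\ge0$ with $u,v\in\mathcal C$.*

Here $y_s$ is the fractional extent to which $s$ is opened. The entries $a_{xs}$ and $b_{sx}$ weight *legs* into and out of $s$, and $x$ is the *free end* of each leg.

**Proposition 4.2** (Spreading the load)**.** *For $0<\eta\le1/2$, there is a leg system of size $8(k+1)/\eta$ and cost $(1+4\eta)\omega_k^{\rm or}$.*

**Why cancellation matters.** For nonnegative targets we can take $\lambda=\ell$. For contrasts, $|\ell|^\top h$ can be far larger than the diameter, so $\lambda=|\ell|$ may violate (L5). We instead extend the legs along a common background flow and cut them where that flow becomes congested. The free ends then accumulate only where legs are frequent.

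**Proposition 4.3** (Spectral rounding)**.** *Given a leg system of size $K$ and cost $\epsilon$, and $0<\eta\le1/12$, there is an eligible set $T$ with $|T|\le CK/\eta^4$ and $\max_\nu\omega(T;\nu)\le(1+16\eta)\epsilon$.*

**Why a few cells suffice.** Two completions span an interval at each cell. Their target difference exceeds $\epsilon$ by at most the total overlap of these intervals, suitably shifted, at the two ends of routes $x\to s\to t\to z$. Opening $s$ makes the overlap zero on its routes. After discretization, total overlap is a bilinear form in a matrix of bounded norm and trace $O(K/\eta^2)$. A few reweighted terms approximate that matrix, so zero overlap on those terms forces small overlap overall.

## 5 STATISTICAL AND QUADRATURE GUARANTEES

The comparison carries over to confidence intervals (Corollary 5.1) and to a continuous class of functions (Corollary 5.2).

**Corollary 5.1** (Full-set inference)**.** *Let $\mathcal C$ be graphical, with outcomes in $[0,M]$.*

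*(i) Suppose a campaign opens a data-dependent set $S$ of at most $k$ cells, and its interval covers $\Theta(S;\mu_0)$ with probability at least $1-\alpha$ in every admissible population. Its worst-case expected length is at least $(1-\alpha)\omega_k^{\rm or}$, whatever its sample size.*

*(ii) Suppose one design gives each cell of the set $T$ in Theorem 3.1 probability at least $p$, with $N$ unit–wave observations and score dependency degree at most $\Delta$. Then projection covers $\Theta(T;\mu_0)$ with probability at least $1-\alpha$ and has length at most*

$$(1+\delta)\,\omega_k^{\rm or}+2\|\ell\|_1M\sqrt{\frac{|T|(1+\Delta)}{Np\alpha}}.$$

**Corollary 5.2** (Monotone quadrature)**.** *Let $e_k^{\rm ad}(d)$ and $e_k^{\rm non}(d)$ be the optimal worst-case errors of deterministic adaptive and nonadaptive rules that integrate monotone functions $[0,1]^d\to[0,1]$ from $k$ values. For all $d$ and $k$,*

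$$e^{\rm non}_{\lceil Ck/\delta^4\rceil}(d)\le(1+\delta)\,e_k^{\rm ad}(d).$$

## 6 DISCUSSION

Under transformation-graph restrictions, a constant multiple of the cell budget substitutes for any number of rounds of learning. This is a worst-case statement. A sequential campaign can still stop early when the means are favorable.

The constants are not optimized, and we do not claim that the powers of $\delta$ are sharp. For signed contrasts we prove existence without a polynomial-time algorithm. For nonnegative targets, the linear program in Appendix B.4 also gives a computable lower bound on the worst-case diameter of every sequential campaign.

# A AUXILIARY LEMMAS

We use standard flow decomposition. If $\partial f=q-p$ with $p,q\ge0$, then $f$ is a sum of cycles and weighted simple paths whose starting weights are $p$ and ending weights are $q$. Paths with no arcs are allowed.

**Lemma A.1** (Closing a flow)**.** *Suppose a flow $H$ satisfies $\langle H,\sigma_\nu\rangle\le\epsilon$ for all $\nu\in\mathcal C$, and $\partial H=p-q$ with $p,q\ge0$. There is a flow $\tau$ with row sums $p$ and column sums $q$ such that the circulation $H+\tau$ has cost at most $\epsilon$.*

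*Proof.* By (1), $\langle H,c\rangle+\max_{\nu\in\mathcal C}(q-p)^\top\nu\le\epsilon$. By LP duality, this maximum is the least cost of a flow with net inflow $q-p$. The constraint at the anchor is automatic because $q-p$ sums to zero. Decompose an optimal flow, and let $\tau_{st}$ be the weight of paths from $s$ to $t$. The triangle inequality shows that the cost does not increase. □

**Lemma A.2** (Cohen et al., 2016, Section 4 of the arXiv version)**.** *Let $\|B\|\le1$, $\|B\|_F^2\le\kappa$ with $\kappa\ge1$, and $0<\eta<1$. There is a nonnegative diagonal matrix $D$ with at most $C\kappa/\eta^2$ nonzero entries such that $\|B^\top(I-D)B\|\le\eta$. It is computable in deterministic polynomial time.*

# B PROOFS OF MAIN RESULTS

## B.1 Proof of Proposition 4.1

A vector $\nu+g$ lies in $\mathcal C$ and agrees with $\nu$ on $S$ exactly when $g=0$ on $S^0$ and $g_j-g_i\le\sigma_\nu(i,j)$ for all $i,j$. Applying LP duality to both endpoints gives

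$$\omega(S;\nu)=\min\{\langle f^++f^-,\sigma_\nu\rangle:\ f^\pm\ge0,\ \partial f^\pm=\pm\ell\text{ outside }S^0\}.\tag{2}$$

The feasible region does not depend on $\nu$, and the minimum is attained at a vertex. Thus $\omega_k^{\rm or}$ is the maximum over $\mathcal C$ of the minimum of finitely many affine functions, indexed by triples $(S,f^+,f^-)$. The minimax theorem gives a distribution on these triples with

$$\mathbb E\langle f^++f^-,\sigma_\nu\rangle\le\omega_k^{\rm or}\qquad\text{for all }\nu\in\mathcal C.$$

Let $f_S^\pm$ be the conditional mean flows given $S$. Lemma A.1 applied to $\mathbb E(f_S^++f_S^-)$ gives $\Phi$, and (2) gives the last assertion. □

## B.2 Proof of Proposition 4.2

Take the objects of Proposition 4.1, remove any loops, and put $\epsilon=\omega_k^{\rm or}$. If $h=u-v$ with $u,v\in\mathcal C$, then $h_i-h_j=\sigma_u(i,j)-\sigma_v(i,j)$. Hence

$$\sum_{i,j}\Phi_{ij}|h_i-h_j|\le2\epsilon.\tag{3}$$

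We first construct the objects for the sign $+$, suppressing the superscript. Write $\bar f=\mathbb Ef_S$ and $\partial f_S=\ell-d_S$, where $d_S$ is supported on $S^0$. Positive and negative parts are denoted by $[\cdot]_\pm$.

**The background flow.** Among flows $0\le G_0\le2\Phi$, choose one minimizing $\|\beta\|_1$, where $\beta=\ell-\partial G_0$. Put $g=2\Phi-G_0$. Then $0\le g\le2\Phi$ and

$$\partial(f_S+g)=\beta-d_S.$$

Treat the arcs of $f_S$ and $g$ as distinct parallel arcs. For each $S$, decompose $f_S+g$ with starting weights $[d_S]_++[\beta]_-$ and ending weights $[d_S]_-+[\beta]_+$, and discard the cycles. Splitting paths if necessary, attribute each start and each end to either $d_S$ or $\beta$. Call it *open* if it is attributed to $d_S$. Open starts and ends lie in $S^0$.

**Cutting the paths.** Mark each arc $e$ of $g$ with $g_e>0$ with probability $\rho_e$, independently of the other marks and of $S$. From each path keep the following pieces.

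- If the start is open, keep the part before the first marked arc.
- If the end is open, keep the part after the last marked arc.

When there is no marked arc, these parts are the whole path. An unmarked path with both ends open is kept once and gives no leg. Every other kept piece is a leg, running from an open start $s$ to a free end $x$, or from a free end $x$ to an open end $s$. Let $b_{sx}$ and $a_{xs}$ be the respective expected weights. Put $m_x=\sum_s(a_{xs}+b_{sx})$ and $\beta'_x=\sum_s(b_{sx}-a_{xs})$.

Say that a path through $e$ *reaches* $e$ if its start is open and no marked arc precedes $e$, or its end is open and no marked arc follows $e$. Paths are simple, so this event does not involve the mark on $e$. Let $R_e(\rho)$ be the expected weight of paths reaching $e$. It is continuous in $\rho$. By Brouwer's theorem we may choose $\rho$ with

$$1-\rho_e=\frac{\eta g_e}{\max\{\eta g_e,R_e(\rho)\}}\qquad\text{for all }e.$$

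Since $\rho_e>0$ implies $R_e>\eta g_e$, this gives

$$(1-\rho_e)R_e\le\eta g_e,\qquad \eta\rho_eg_e\le\rho_eR_e.\tag{4}$$

**Balance and cost.** Let $\Psi$ be the expected flow of all kept pieces. An arc of $g$ is kept exactly when it is reached and unmarked, so (4) gives $\Psi\le\bar f+2\eta\Phi$. Every open start and end is retained, so $\partial\Psi=\beta'-\mathbb Ed_S$. Define $G=\bar f+2\eta\Phi-\Psi$. Then

$$0\le G\le2\Phi,\qquad \ell=\partial G+\beta',\tag{5}$$

which proves (L1). The triangle inequality gives $\langle a+b,\sigma_\nu\rangle\le\langle\Psi,\sigma_\nu\rangle$. Therefore

$$\langle G+a+b,\sigma_\nu\rangle\le\langle\bar f,\sigma_\nu\rangle+2\eta\epsilon\qquad(\nu\in\mathcal C).\tag{6}$$

**Location of the free ends.** A free end is either an endpoint of a marked arc or a path endpoint attributed to $\beta$. Conditional on $S$, the expected weight of legs in either direction with free end $x$ is thus at most

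$$\xi_x=|\beta_x|+\sum_{e\text{ incident to }x}\rho_eg_e.$$

It follows that

$$a_{xs},\,b_{sx}\le\xi_x\,\mathbb P(s\in S^0).\tag{7}$$

We now bound $\xi^\top h$ for $h=u-v\ge0$. Whenever a path reaches a marked arc $e=(i,j)$, that arc cuts off a leg with free end $i$ or $j$. Different arcs cut off different legs, so $\sum_e\rho_eR_e\min(h_i,h_j)\le m^\top h$. Use $h_i+h_j=2\min(h_i,h_j)+|h_i-h_j|$ together with (3) and (4) to obtain

$$\sum_{e=(i,j)}\rho_eg_e(h_i+h_j)\le\frac2\eta\,m^\top h+4\epsilon.\tag{8}$$

For the remaining term, (5) gives $\partial(G-G_0)=\beta-\beta'$. Reverse the arcs on which $G-G_0$ is negative. Decompose the resulting flow into paths starting in $[\beta]_-$ or $[\beta']_+$ and ending in $[\beta]_+$ or $[\beta']_-$.

No path of positive weight runs from $[\beta]_-$ to $[\beta]_+$. Otherwise, moving $G_0$ slightly along that path would keep each arc between its values in $G_0$ and $G$, while reducing $\|\beta\|_1$. Thus every path with one endpoint attributed to $\beta$ has its other endpoint attributed to $\beta'$. Summing the changes of $h$ along these paths, and using $|G-G_0|\le2\Phi$, gives

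$$|\beta|^\top h\le|\beta'|^\top h+4\epsilon\le m^\top h+4\epsilon.$$

Together with (8), this yields

$$\xi^\top h\le\frac3\eta\,m^\top h+8\epsilon.\tag{9}$$

**Combining the signs.** Repeat the construction with $-\ell$ and $f_S^-$, and let $a,b,m$ now denote the sums over both signs. By (L1), the flow $H=G^++G^-+a+b$ has $(\partial H)_s=a_s-b_s$. By (6), its total slack is at most $(1+4\eta)\epsilon$ at every $\nu$. Lemma A.1 supplies $\tau$ satisfying (L2) and (L3). Finally, set

$$\lambda=\frac\eta8(\xi^++\xi^-),\qquad y_s=\frac8\eta\,\mathbb P(s\in S^0).$$

Then (7) gives (L4). By (9), $\lambda^\top h\le\frac38m^\top h+2\eta\epsilon$, which gives (L5). □

## B.3 Proof of Proposition 4.3

**Routes.** For each pair $r=(s,t)$ with $\tau_r>0$, give the route $(x,s,t,z)$ the weight and length

$$Q(x,s,t,z)=\tau_r\frac{a_{xs}}{a_s}\frac{b_{tz}}{b_t},\qquad \Lambda=c_{xs}+c_{st}+c_{tz}.$$

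Write $Q[\cdot]$ for the weighted sum over routes. By (L2), the marginals of $Q$ on consecutive pairs are $a$, $\tau$, and $b$. By (L1) and (L2), the flow in (L3) is a circulation. Hence

$$Q[\Lambda+\nu_x-\nu_z]=\langle a+\tau+b,\sigma_\nu\rangle\le\epsilon\qquad(\nu\in\mathcal C).\tag{10}$$

**Discretizing lengths.** Split each route at $s$. The incoming half $(x,r)$ has length $c_{xs}$ and total weight $\tau_ra_{xs}/a_s$. The outgoing half $(r,z)$ has length $c_{st}+c_{tz}$ and total weight $\tau_rb_{tz}/b_t$. The halves with free end $x$ have total weight $m_x$. We omit halves of weight zero and cells with $m_x=0$.

Let $\bar c_x$ be the weighted mean length of the halves at $x$. Then $\sum_xm_x\bar c_x=Q[\Lambda]\le\epsilon$. Call a half *long* if its length exceeds $\bar c_x/\eta$. By Markov's inequality, long halves at $x$ have weight at most $\eta m_x$. Round every other length up to $j\eta\bar c_x$, using the least possible level $j\in\{0,\dots,L\}$, where $L=\lceil\eta^{-2}\rceil$. The total weighted increase is at most $\eta\epsilon$.

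**Selecting cells.** Use coordinates $i=(\mathrm{in},x,j)$ and $i=(\mathrm{out},x,j)$. For each $r$, define a vector $p_r$ from its halves that are not long. An incoming half of level $j$ contributes $a_{xs}/a_s$ at $(\mathrm{in},x,j)$. An outgoing half of level $j$ contributes $b_{tz}/b_t$ at $(\mathrm{out},z,j)$. Each of the two groups of entries sums to at most one. For a coordinate $i$ at cell $x$, put

$$w_i=\sum_r\tau_rp_r(i)+\frac{\lambda_x}{2(L+1)},\qquad B_{ri}=\sqrt{\frac{\tau_r}{2w_i}}\;p_r(i).$$

By (L4), $w_i>0$. The weights $w_i$ at cell $x$ sum to at most $m_x+\lambda_x$. Cauchy–Schwarz gives, for every vector $\zeta$,

$$\|B\zeta\|^2\le\sum_r\tau_r\sum_i p_r(i)\frac{\zeta_i^2}{w_i}\le\|\zeta\|^2.$$

By (L4), $p_r(i)/w_i$ is at most $2(L+1)y_s/a_s$ on incoming coordinates and $2(L+1)y_t/b_t$ on outgoing coordinates. Thus (L2) gives

$$\|B\|_F^2\le(L+1)\sum_{r=(s,t)}\tau_r\left(\frac{y_s}{a_s}+\frac{y_t}{b_t}\right)\le2(L+1)K.$$

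Take $D$ from Lemma A.2, and let

$$T=\{s\ne0:\ D_{rr}>0\text{ for some }r=(s,t)\}.$$

Then $|T|\le CK/\eta^4$. Each $s\in T$ has $a_s>0$, hence $y_s>0$, so it is eligible.

**Reducing diameter to overlap.** Let $u,v\in\mathcal C$ agree on $T$. Put $\overline u=u\vee v$, $\underline u=u\wedge v$, $h=\overline u-\underline u$, and

$$X=Q\big[[\overline u_z-\underline u_x-\Lambda]_+\big].$$

Pair the two equations (L1) with $u$ and $v$, respectively, and add them. Since $(\partial G^\pm)^\top\nu\le\langle G^\pm,c\rangle$ on $\mathcal C$, (L3) gives

$$\ell^\top(u-v)\le\langle G^++G^-,c\rangle+Q[\overline u_z-\underline u_x]\le\epsilon+X.\tag{11}$$

On every route,

$$h_x+h_z=2(\overline u_z-\underline u_x-\Lambda)+(\Lambda+\overline u_x-\overline u_z)+(\Lambda+\underline u_x-\underline u_z).$$

Sum against $Q$ and apply (10) to $\overline u,\underline u\in\mathcal C$. This gives

$$m^\top h\le2X+2\epsilon.\tag{12}$$

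Let $J_x=[\underline u_x,\overline u_x]$. For $\Lambda'\ge\Lambda$, each endpoint of $J_x+\Lambda'$ is at least the corresponding endpoint of $J_z$. Therefore

$$[\overline u_z-\underline u_x-\Lambda']_+=\operatorname{length}\{(J_x+\Lambda')\cap J_z\}\le\min(h_x,h_z).\tag{13}$$

Define $\widehat X$ like $X$, using rounded lengths and only routes with no long half. By (13) and the discretization bounds,

$$X\le\widehat X+\eta\epsilon+\eta\,m^\top h.\tag{14}$$

**Bounding the overlap.** For $\theta\in\mathbb R$, define vectors whose only possible nonzero entries are

$$\phi_\theta(\mathrm{in},x,j)=\mathbf 1\{\theta\in J_x+j\eta\bar c_x\},\qquad \psi_\theta(\mathrm{out},z,j)=\mathbf 1\{\theta\in J_z-j\eta\bar c_z\}.$$

By (13),

$$\widehat X=\sum_r\tau_r\int(p_r^\top\phi_\theta)(p_r^\top\psi_\theta)\,d\theta.$$

If $D_{rr}>0$ for $r=(s,t)$, then $\overline u_s=\underline u_s$. Every route through $r$ then has

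$$\overline u_z\le\overline u_s+c_{st}+c_{tz}\le\underline u_x+\Lambda,$$

so the integral for $r$ vanishes. We may therefore replace $\tau_r$ by $(1-D_{rr})\tau_r$ throughout the sum. With $W=\operatorname{diag}(w)$,

$$\begin{aligned}\widehat X&=2\int(W^{1/2}\phi_\theta)^\top B^\top(I-D)B\,(W^{1/2}\psi_\theta)\,d\theta\\&\le\eta\int\big(\|W^{1/2}\phi_\theta\|^2+\|W^{1/2}\psi_\theta\|^2\big)\,d\theta\ \le\ \eta(m+\lambda)^\top h.\end{aligned}$$

Combining this with (14), (L5), and (12) gives

$$X\le2\eta\epsilon+3\eta\,m^\top h\le8\eta\epsilon+6\eta X.$$

As $\eta\le1/12$, we have $X\le16\eta\epsilon$. The set $T$ was chosen before $u$ and $v$, so (11) proves the claim. □

## B.4 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Apply Propositions 4.2 and 4.3 with $\eta=\delta/25$. The resulting set has $O(k/\delta^5)$ cells, and $(1+4\eta)(1+16\eta)\le1+\delta$. □

*Proof of Theorem 3.2.* Consider the linear program that minimizes $\langle a+\tau+b,c\rangle$ over nonnegative $(a,b,\tau,y)$ subject to

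$$\sum_sa_{xs}=\sum_sb_{sx}=\ell_x,$$

together with (L2), and (L4) with $\lambda=\ell$ and $K=k+1$. Every feasible point gives a leg system: take $a^-=a$, $b^+=b$, and $G^\pm=a^+=b^-=0$. Condition (L5) holds because $m=2\ell$.

The optimal value is at most $\omega_k^{\rm or}$. To see this, take the flows of Proposition 4.1. Since $\ell\ge0$, the flow $f_S^+$ contains paths from $S^0$ delivering $\ell_x$ to each $x\notin S^0$. Add a path with no arcs and weight $\ell_x$ at each $x\in S$. Let $b_{sx}$ be the expected weight of paths from $s$ to $x$, define $a$ in the same way from $f_S^-$, and put $y_s=\mathbb P(s\in S^0)$. These choices satisfy the displayed equations and (L4). Also, $\langle a+b,\sigma_\nu\rangle\le\omega_k^{\rm or}$ for every $\nu$, so Lemma A.1 supplies $\tau$.

Apply Proposition 4.3 to an optimal solution, with $\eta=\delta/16$. The costs are shortest-path distances, and the program and the matrix $B$ have polynomial size. Lemma A.2 completes the algorithm. □

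## B.5 Proofs of Corollary 3.1 and Proposition 3.1

*Proof of Corollary 3.1.* Give each cell two coordinates $\widetilde\nu_{i,+}$ and $\widetilde\nu_{i,-}$, which inherit its eligibility. For signs $\varepsilon,\varepsilon'$, replace the row $\varepsilon\nu_i+\varepsilon'\nu_j\le d$ by

$$\widetilde\nu_{i,\varepsilon}-\widetilde\nu_{j,-\varepsilon'}\le d,\qquad\widetilde\nu_{j,\varepsilon'}-\widetilde\nu_{i,-\varepsilon}\le d.$$

Impose on both $\widetilde\nu_{i,+}$ and $-\widetilde\nu_{i,-}$ the range of $\nu_i$ over $\mathcal C$. The new polytope is graphical and contains $(\nu,-\nu)$ for every $\nu\in\mathcal C$. Averaging paired rows shows that $\Pi\widetilde\nu=(\widetilde\nu_+-\widetilde\nu_-)/2$ lies in $\mathcal C$.

Use the target $\ell^\top\Pi\widetilde\nu$. Opening both copies of $k$ cells shows that the new oracle value with budget $2k$ is at most $\omega_k^{\rm or}$. Apply Theorem 3.1, and let $T$ contain the cells with a selected copy. If $u,v\in\mathcal C$ agree on $T$, then $(u,-u)$ and $(v,-v)$ agree on all selected copies, which gives the bound. □

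*Proof of Proposition 3.1.* For (i), take $0\le\nu_1\le\dots\le\nu_{2n-1}\le1$, with all cells eligible and target $\sum_i\nu_i$. Opening the even cells confines the odd cells to $n$ intervals whose lengths sum to one. Now open all odd cells except those with the $j$ shortest intervals. This uses $2n-1-j$ cells and leaves diameter at most $j/n$. A fixed set omitting cell $i$ leaves diameter at least one when all earlier means are zero and all later means are one.

For (ii), take an ineligible target mean $\nu_*$ and eligible means $\nu_i^\pm$ for $1\le i\le n^2$, with

$$0\le\nu_i^-\le\nu_*\le\nu_i^+\le1,\qquad\sum_i(\nu_i^+-\nu_i^-)\le n.$$

A uniformly chosen pair leaves expected diameter at most $1/n$, so $\omega_2^{\rm or}\le1/n$. A fixed set of $n$ cells meets at most $n$ pairs. Give those pairs the values $(0,1)$, and set all other means equal to $\nu_*$. Every $\nu_*\in[0,1]$ remains feasible. □

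## B.6 Proofs of Corollaries 5.1 and 5.2

*Proof of Corollary 5.1.* For (i), choose $\nu$ attaining the maximum in $\omega_k^{\rm or}$ and give every unit the response schedule $\nu$. Every possible $S$ has $\omega(S;\nu)\ge\omega_k^{\rm or}$. The reported interval is at least this long whenever it covers.

For (ii), Theorem 4.1 of Anonymous (2027) shows that each Horvitz–Thompson cell mean is unbiased, with variance at most $M^2(1+\Delta)/(Np)$. Put $r=M\sqrt{|T|(1+\Delta)/(Np\alpha)}$. Report the range of $\ell^\top u$ over $u\in\mathcal C$ with $\|u_T-\widehat\mu_T\|_\infty\le r$, or the empty set if there is no such $u$. Chebyshev's inequality and a union bound give coverage.

For two such vectors $u,v$, define

$$U_x=\min_{s\in T^0}(v_s+c_{sx}),\qquad U'_x=\max_{s\in T^0}(v_s-c_{xs}).$$

Both vectors lie in $\mathcal C$ and agree with $v$ on $T$. They satisfy $U'\le U$ and $U'-2r\le u\le U+2r$. Hence $(u\wedge U)\vee U'$ lies in $\mathcal C$, agrees with $v$ on $T$, and differs from $u$ by at most $2r$ in each coordinate. Thus $\ell^\top(u-v)\le\omega(T;v)+2r\|\ell\|_1$, and Theorem 3.1 applies. □

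*Proof of Corollary 5.2.* Partition the cube into $q^d$ equal subcubes. Let $\mathcal C$ consist of the monotone $[0,1]$-valued arrays on this grid, with weights $\ell_x=q^{-d}$. Run an adaptive rule of error $e$ on the associated step functions. Arrays that agree on the queried subcubes produce the same run, so $\omega_k^{\rm or}\le2e$.

Take $T$ from Theorem 3.2. Given any monotone function, evaluate it at the lower corners of the subcubes in $T$ and report the midpoint of the identified interval. This estimates its lower Riemann sum within $(1+\delta)e$. The upper and lower sums differ by at most $d/q$, by telescoping along the at most $dq^{d-1}$ grid diagonals. The error is therefore at most $(1+\delta)e+d/q$. The bound on $|T|$ does not depend on $q$, so we may let $q\to\infty$ and take the infimum over adaptive rules. □
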